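\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.4cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the sample size needed for perfect nearest neighbor\\ classification in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed sample size, the known high-dimensional guarantees for Euclidean nearest neighbor classifiers require a difference in location or scale. We determine what these classifiers can do when the sample size $n$ grows with the dimension $d$. For weakly dependent classes whose joint moments first differ at order $q\ge3$, we find the exact limiting misclassification rate of a scale-adjusted vote among $2k-1$ neighbors. It tends to zero if and only if $k\{\log(n/k)\}^q/d^{q-2}\to\infty$. Thus one neighbor needs $\log n\gg d^{1-2/q}$, while many neighbors need only $n\gg d^{q-2}$. A single rule therefore separates any two different stationary, weakly dependent classes from polynomially many observations, even after an unknown rotation. For identically distributed independent variables, no function of the $k$ nearest distances from each class improves on this threshold. We also give a necessary and sufficient condition for a fixed number of neighbors without any moment matching, and show that the Euclidean minimum distance classifier detects differences of every order.
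\end{abstract}

\section{Introduction}

The nearest neighbor classifier has two well-developed asymptotic theories. In the classical one, the dimension $d$ is fixed and the sample size $n$ grows. A suitable vote among neighbors then attains the Bayes risk \citep{cover,stone}. In the high-dimension, low-sample-size (HDLSS) theory, $n$ is fixed and $d$ grows. Pairwise Euclidean distances then concentrate at values determined by the means and the total variances of the classes \citep{hall}. A scale difference can mask a location difference, and several modifications have been designed to repair this \citep{chan,dutta,pal}.

\citet{ghosh} proposed to use the distances from a test case to its nearest neighbors in each class as features, and to classify in that feature space. Their Euclidean version, the MDist classifier, is perfect in the HDLSS limit if the classes differ in location or scale. Their $\ell_1$ version is perfect if the one-dimensional marginals differ. To use the dependence among the variables, \citet{roy} rely on a known or estimated grouping of those variables. In the following examples the two classes have the same location and the same scale.

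\medskip
\noindent{\bf Example 1:} {\it The classes are centered normal distributions with covariances $0.3^{|i-i'|}$ and $0.7^{|i-i'|}$, as in \citet{roy}.}

\noindent{\bf Example 2:} {\it The variables are independent and identically distributed (i.i.d.). Their law is $N(0,1)$ in the first class and an equal mixture of $N(\pm\alpha,1-\alpha^2)$ in the second, where $0<\alpha<1$.}

\noindent{\bf Example 3:} {\it The variables form unknown independent blocks of size $q\ge3$. Each block is uniform on the sign vectors with product $+1$ in the first class, and with product $-1$ in the second. Independent $N(0,\sigma^2)$ noise is added to every variable.}
\medskip

The Bayes risk tends to zero in all three examples. In Examples 1 and 3 even the marginals agree. Can Euclidean neighbors solve such problems before $n$ becomes exponential in $d$? If so, how many observations and how many neighbors are needed? Neither of the two theories answers these questions.

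An informal calculation suggests the answer. Suppose that the classes have mean zero and covariance $\Sigma$, and that their moment tensors first differ at order $q\ge3$, by $\Delta_q$. Once the lengths of the training observations are adjusted for, the neighbors of $z$ are the observations $x$ with the largest values of $\ip zx$. Selecting a fraction $k/n$ of a class in this way tilts its distribution by $e^{\lambda\ip zx}$, where $\lambda^2=2\log(n/k)/\tr\Sigma^2$. The log-odds of the two labels among the neighbors is therefore the difference of two cumulant generating functions at $\lambda z$, which is about $\lambda^q\ip{\Delta_q}{z^{\otimes q}}/q!$. Its averages over test cases from the two classes differ by
\begin{equation}\label{theta}
\theta=\frac{\|\Delta_q\|^2}{q!}\left\{\frac{2\log(n/k)}{\tr\Sigma^2}\right\}^{q/2}.
\end{equation}
This is positive whatever the form of $\Delta_q$. So, after one additive constant has been calibrated, each neighbor should vote correctly with log-odds $\theta/2$.

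We prove this, and obtain the sharp threshold $k\{\log(n/k)\}^q\gg d^{q-2}$. Here $a\gg b$ means $a/b\to\infty$. Table~\ref{tab} shows its two ends. The gap between them gives a theoretical reason for using multiple neighbors, which \citet{ghosh} found helpful empirically.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccc|}\hline
First differing moment & $q=3$ & $q=4$ & general $q\ge3$\\ \hline
One neighbor & $\log n\gg d^{1/3}$ & $\log n\gg d^{1/2}$ & $\log n\gg d^{1-2/q}$\\
Best number of neighbors & $n\gg d$ & $n\gg d^2$ & $n\gg d^{q-2}$\\ \hline
\end{tabular}
\caption{Thresholds for perfect classification. For $q\le2$, it is enough that $n\to\infty$.\label{tab}}
\end{table}

The closest earlier result that we know concerns testing. \citet{yan} relate the order of the moment difference detected by kernel two-sample tests to the polynomial growth of $n$ with $d$. Their statistics are averages over all pairs, whereas neighbors are extreme order statistics. The link between nearest matches and large deviations is familiar in source coding \citep{dembo}. Using centered inner products to remove hubs is due to \citet{suzuki}. Our tail estimates use the saddlepoint method under cumulant bounds \citep{saulis}. We need a comparative form of it, because the signal can be far smaller than the error of the usual approximation.

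Section 2 introduces the classifier and gives its error rate. Section 3 treats the feature spaces of \citet{ghosh} and proves the matching lower bound. Section 4 has some concluding remarks. The proofs are in the Appendix.

\section{Pointwise scale-adjusted nearest neighbor classifier}

We consider two classes $F_1,F_2$ on $\mathbb R^d$ with equal prior probabilities. The numbers $n$ and $k$ may depend on $d$, and all limits are taken as $d\to\infty$. A classifier is called perfect if its misclassification probability tends to $0$.

Divide the training sample of each class into three groups of $n$ observations. Let $\bar X$ be the pooled mean of the two first groups, and define
$$\rho(z,x)=\|z-x\|^2-\|\bar X-x\|^2 .$$
\citet{chan} subtract one scale estimate for each class. Here each observation has its own adjustment. Let $\rho_j(z)$ be the $k$-th smallest value of $\rho(z,x)$ as $x$ runs over the second group of class $j$, and put $D(z)=\rho_2(z)-\rho_1(z)$. Let $b$ be the average of the two medians of $D$ over the third groups. The pointwise scale-adjusted (PSA) classifier assigns $z$ to the first class if and only if $D(z)>b$. Equivalently, it adds $b$ to the dissimilarities of the first class and takes a majority vote among the $2k-1$ nearest neighbors.

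Let $\kappa^j_m$ be the tensor of joint cumulants of order $m$ under $F_j$. Thus $\kappa_1^j=\mu_j$ is the mean and $\kappa_2^j=\Sigma_j$ is the covariance matrix. Put $\Delta_m=\kappa^1_m-\kappa^2_m$, and let $\|\Delta_m\|^2$ be the sum of squares of its entries. We use the following assumptions, with constants that do not depend on $d$.

\begin{enumerate}
\item[(B1)] For all $j$, $m\ge1$ and $i_1$, we have $\sum_{i_2,\ldots,i_m}|\kappa^j_m(i_1,\ldots,i_m)|\le m!K^m$.
\item[(B2)] Each $F_j$ is the convolution of some distribution with $N(0,\sigma^2I_d)$, where $\sigma>0$.
\item[(B3)] For some fixed $q$, we have $\Delta_m=0$ for $m<q$ and $\liminf\|\Delta_q\|^2/d>0$.
\end{enumerate}

Assumption (B1) expresses weak dependence. It holds for independent, uniformly sub-exponential variables. It is preserved by linear maps with bounded absolute row and column sums, so it covers the ARMA processes driven by such variables. It also holds for bounded variables with a dependency graph of bounded degree \citep[Chapter 9]{feray}. In such a graph, disjoint sets of variables with no edge between them are independent. Assumption (B2) excludes lattice effects. The user can enforce it by adding noise to every observation, which changes no $\Delta_m$. Under (B3), $\Delta_q$ is also the difference of the $q$-th moment tensors. The classifier is invariant under rigid motions, so the assumptions need only hold in some unknown orthonormal coordinate system.

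\begin{theorem}\label{main}
Assume (B1)--(B3). Suppose that $k/n\to0$ and $\log(n/k)\le d^{1-\eta}$ for some $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $q\le2$, the PSA classifier is perfect.
\item[(b)] If $q\ge3$, its misclassification probability is
$$P\left\{\mathrm{Binomial}\left(2k-1,\frac1{1+e^{\theta/2}}\right)\ge k\right\}+o(1),$$
with $\theta$ given by \eqref{theta}. In particular, it is perfect if and only if $k\{\log(n/k)\}^q\gg d^{q-2}$. Its misclassification probability tends to $1/2$ if $k\{\log(n/k)\}^q\ll d^{q-2}$.
\end{enumerate}
\end{theorem}

Example 1 has $q=2$, so $n$ may grow arbitrarily slowly. Example 2 has $q=4$ and $\theta=2\alpha^8\{\log(n/k)\}^2/(3d)$. Example 3 has $\|\Delta_q\|^2=4(q-1)!\,d$, so every order occurs. For stationary classes, (B3) is no restriction at all.

\begin{corollary}\label{cor}
Let $F_1$ and $F_2$ be the laws of the first $d$ terms of two stationary sequences with different distributions, and assume (B1) and (B2). Then (B3) holds for some $q$. The PSA classifier with $k=\lceil n/\log d\rceil$ is perfect whenever $n\ge d^{\max(q-2,0)}\log d$.
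\end{corollary}

This classifier does not know $q$, the ordering of the variables or the coordinate system. No choice of a special distance is involved.

Without stationarity, the classes may differ by small amounts at several orders at once. For a fixed number of neighbors, we can drop (B3) and still characterize perfect classification.

\begin{theorem}\label{iff}
Assume (B1) and (B2), and suppose that each class has a dependency graph of bounded degree. Let $k$ be fixed, $n\to\infty$ and $\log n\le d^{1-\eta}$ for some $\eta\in(0,1)$. The PSA classifier is perfect if and only if
$$\sum_{m\ge1}\left(\frac{\log n}{d}\right)^{m/2}\frac{\|\Delta_m\|^2}{(m!)^2}\longrightarrow\infty .$$
\end{theorem}

So differences of different orders cannot cancel. In particular, if $\liminf\|\Delta_q\|^2/d>0$ for some $q$, then $\log n\gg d^{1-2/q}$ is sufficient whatever the other moments are.

\section{Nearest neighbor classification using Euclidean features}

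We now return to unadjusted Euclidean distances, with $n$ training observations from each class. These distances are quadratic in the observations, so we use a stronger version of (B1).

\begin{enumerate}
\item[(B1$^\circ$)] In each class, the variables split into independent blocks of size at most $K$, and $E\exp(X_i^2/K^2)\le2$ for every $i$.
\end{enumerate}

\subsection{Classification based on minimum distances}

Let $d_j(z)$ be the distance from $z$ to its nearest training observation in class $j$. The MDist classifier of \citet{ghosh} is the $1$-nearest neighbor rule applied to the features $(d_1,d_2)$. The features of a training observation are computed by leaving it out.

\begin{theorem}\label{mdist}
Assume (B1$^\circ$), (B2) and (B3), with $q\ge2$ and $\tr\Sigma_1=\tr\Sigma_2$. Let $\mu$ be the common mean and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $q\ge3$ and $\liminf d^{-1}\big|\Var_{F_1}\|X-\mu\|^2-\Var_{F_2}\|X-\mu\|^2\big|>0$. If $k/n\to0$ and $\log(n/k)\le d^{1-\eta}$, the misclassification probability of the usual $(2k-1)$-nearest neighbor classifier tends to $1/2$.
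\item[(b)] The MDist classifier is perfect if $d^{1-1/(q-1)}\ll\log n\le d^{1-\eta}$.
\item[(c)] If $q\ge5$, or if $\ip{\kappa^1_q}{\Delta_q}\ge0\ge\ip{\kappa^2_q}{\Delta_q}$, the MDist classifier is already perfect for $d^{1-2/q}\ll\log n\le d^{1-\eta}$.
\end{enumerate}
\end{theorem}

The sign condition in (c) holds in Example 3, and whenever $q\ge3$ and one class is normal. In Example 2, for $\sqrt d\ll\log n\le d^{1-\eta}$, the usual $1$-nearest neighbor rule is no better than guessing, while the MDist classifier is perfect. Both use the same two distances. Part (b) also covers Example 7 of \citet{ghosh}, which has two diagonal covariance matrices with equal traces. The poor performance of MDist reported there disappears in the limit, however slowly $n$ grows.

\subsection{Classification based on multiple neighbors}

The PSA classifier uses only the $k$-th neighbor in each class and a linear boundary. The rMDist classifier of \citet{ghosh} uses all of the first $k$ distances and a nonlinear boundary. The next result shows that this richer feature space has no lower threshold.

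\begin{theorem}\label{lower}
Suppose that each class has i.i.d.\ sub-Gaussian variables with a fixed law, and that (B2) and (B3) hold with $q\ge3$. Let $1\le k\le n$, and let $\Phi(Z)\in\mathbb R^{2k}$ list the $k$ smallest Euclidean distances from the test case $Z$ to each training class. If
$$k\{\log(en/k)\}^q=O(d^{q-2}),$$
the Bayes risk for predicting the class of $Z$ from $\Phi(Z)$ is bounded away from zero. The same holds for the dissimilarity $\rho$, with $\bar X$ replaced by the common mean.
\end{theorem}

This bound applies to every function of the features, even one chosen with knowledge of $F_1$ and $F_2$ or trained on unlimited independent data. With $k=n$, it includes rules based on average distances and on kernel density estimates with radial kernels. All of them need $n\gg d^{q-2}$. By Theorem~\ref{main}, a majority vote attains this order when $n/k\to\infty$ slowly enough.

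\section{Concluding remarks}

The restriction of Euclidean neighbors to location and scale belongs to the theory with fixed sample size. When $n$ grows, moments of order $q$ become visible at the threshold $k\{\log(n/k)\}^q\asymp d^{q-2}$. This includes the joint moments that describe dependence.

Some questions remain. For $q=3,4$ without the sign condition, Theorem~\ref{mdist} does not show that MDist reaches this threshold. Theorem~\ref{lower} is proved for i.i.d.\ variables. It measures the information in the features, and does not cover rules that make further use of the observations defining them, as leave-one-out training does. Heavy-tailed classes, mixtures of separated sub-classes and the range $\log(n/k)=d^{1-o(1)}$ are outside our assumptions. Finally, the results are asymptotic, and we have not examined their accuracy in finite samples.

\appendix
\section*{\hfill Appendix\hfill}

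We write $C$ for constants that do not depend on $d,n,k$. Put $B=(\log d)^2$, $\Lambda=d^{-\eta/4}$ and $L=\log(n/k)$. Then $\Lambda B^C\to0$ for every $C$. We write $E_i$ for expectation when the test case comes from $F_i$. A slice of a symmetric tensor consists of the entries with a given first index.

\begin{lemma}\label{conc}
Let $W$ satisfy (B1). Let $A$ be a symmetric tensor of fixed order $m$ whose slices have bounded $\ell_1$ norms. Then $\ip A{W^{\otimes m}}$ has mean $O(d)$ and variance $O(d)$. Also, $\|W\|_\infty=O_P(\log d)$.
\end{lemma}

\begin{proof}
By (B1), the coordinates are uniformly sub-exponential. This gives the claims on the mean and on the maximum. The covariance of $W_{i_1}\cdots W_{i_m}$ and $W_{i'_1}\cdots W_{i'_m}$ is a sum of products of cumulants, each product having a factor that involves both tuples. Its absolute value is thus at most $C\sum_{u,v}w(i_u,i'_v)$. Here $w(i,i')$ is the sum of the absolute cumulants of orders $2$ to $2m$ whose first two indices are $i,i'$. Since $\sum_{i'}w(i,i')\le C$, the variance is at most $C\sum_{i,i'}w(i,i')\le Cd$.
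\end{proof}

Call a real random variable $S$ with cumulants $c_m$ \emph{regular} if, for a fixed constant $a$,
\begin{enumerate}
\item[(R1)] $|c_m|\le m!\,dB^m$ for $m\ge2$, and $d/a\le c_2\le ad$;
\item[(R2)] $|Ee^{(\lambda+\mathrm iu)S}|\le(1+u^2/a)^{-d/4}Ee^{\lambda S}$ for real $u$ and $|\lambda|\le\Lambda$.
\end{enumerate}
The estimates below are uniform over regular variables, so we may apply them conditionally.

\begin{lemma}\label{reg}
Assume (B2). Let $X\sim F_j$ be independent of the test case $Z$ and of $\bar X$.
\begin{enumerate}
\item[(a)] Assume (B1), and let $W=Z-\bar X$ or $W=Z$. Given $W$, the score $\ip WX$ is regular with probability tending to $1$. Its cumulants are $c_m^j=\ip{\kappa_m^j}{W^{\otimes m}}$.
\item[(b)] Assume (B1$^\circ$). Given $Z$, the score $\ip ZX-\|X\|^2/2$ is regular with probability tending to $1$. Its cumulant $c^j_m$ is $\ip{\kappa^j_m}{Z^{\otimes m}}$ plus a polynomial of lower degree in $Z$. It involves only the moments of $F_j$ up to order $2m$.
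\end{enumerate}
In both cases, each $c_m^j$ has mean and variance $O(d)$.
\end{lemma}

\begin{proof}
The formulas follow from multilinearity. The vector $W$ satisfies (B1) with $2K$, and (B1$^\circ$) implies (B1) with a larger constant. In (b), the coefficients of $c_m^j$ are bounded and supported within blocks, apart from a constant term of order $d$. So Lemma~\ref{conc} gives the last claim.

In (a), $|c_m|\le m!\,d(K\|W\|_\infty)^m$. The normal component gives $c_2\ge\sigma^2\|W\|^2$, and it bounds the ratio of the two expectations in (R2) by $\exp(-u^2\sigma^2\|W\|^2/2)$. By Lemma~\ref{conc}, $\|W\|^2\ge\sigma^2d/2$ with probability tending to $1$.

In (b), the score is a sum of at most $d$ independent variables with sub-exponential norms at most $C(1+\|Z\|_\infty)$. This gives the cumulant bounds. Write $X=U+\sigma G$ as in (B2), and condition on $U$. Up to a constant, the score is $-\frac12$ times the squared norm of a normal vector with covariance $\sigma^2I_d$. Hence $c_2\ge\sigma^4d/2$. Tilting by $\lambda$ changes this covariance to $\sigma^2I_d/(1+\lambda\sigma^2)$. The tilted characteristic function therefore has modulus at most $\{1+u^2\sigma^4/(1+\lambda\sigma^2)^2\}^{-d/4}$. Averaging over $U$ gives (R2).
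\end{proof}

For a regular $S$, write $f$ for its density, $\bar F(t)=P(S>t)$, and $\psi(\zeta)=\sum_{m\ge2}c_m\zeta^m/m!$.

\begin{lemma}\label{saddle}
Let $S$ be regular with $c_1=0$. For $|t|\le c_2\Lambda/2$, let $\lambda=\lambda(t)$ solve $\psi'(\lambda)=t$, and put $I(t)=\lambda t-\psi(\lambda)$. Uniformly in this range,
\begin{equation}\label{dens}
\lambda\sim t/c_2,\qquad I(t)\sim t^2/(2c_2),\qquad f(t)\sim e^{-I(t)}/\sqrt{2\pi c_2},
\end{equation}
and the tail beyond $t$ has probability at most $e^{-I(t)}$. If $\sqrt d\ll t\ll d\Lambda$, then $f(t)/\bar F(t)\sim t/c_2$.
\end{lemma}

\begin{proof}
By (R1), $Ee^{\zeta S}=e^{\psi(\zeta)}$ and $\psi''(\zeta)\sim c_2$ for complex $|\zeta|\le2\Lambda$. This gives the first two relations. Chernoff's inequality gives the tail bound. Fourier inversion of the tilted law gives
$$f(t)=\frac{e^{-I(t)}}{2\pi}\int\chi(u)\,du,\qquad \chi(u)=e^{-\mathrm iut}\,\frac{Ee^{(\lambda+\mathrm iu)S}}{Ee^{\lambda S}}.$$
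For $|u|\le\Lambda$ we have $\chi(u)=\exp\{-(1+o(1))c_2u^2/2\}$. By (R2), the rest of the integral is $O(e^{-d\Lambda^2/C})$. This proves \eqref{dens}.

Now let $\sqrt d\ll t\ll d\Lambda$. As $I$ is convex and $I'=\lambda$,
\begin{equation}\label{dom}
f(t+v/\lambda)\le2e^{-v}f(t)\qquad(v\ge0,\ t+v/\lambda\le c_2\Lambda/2).
\end{equation}
For fixed $v$, the ratio $f(t+v/\lambda)/f(t)$ tends to $e^{-v}$, because $I''\sim1/c_2$ and $\lambda^2c_2\to\infty$. The mass beyond $c_2\Lambda/2$ is at most $e^{-d\Lambda^2/C}$. This is smaller than $f(t)$ by more than any power of $d$. Dominated convergence gives $\bar F(t)\sim f(t)/\lambda$.
\end{proof}

Fix an integer $M>\max(2/\eta,2)$, with $M>q$ whenever (B3) is assumed. Define
$$s=\sqrt{\frac{2L-\log(4\pi L)}d},\qquad y_m=\frac{s^{m-2}c_m}{d}\quad(2\le m\le M),\qquad H(y)=\min_u\Big\{\frac1{2u}+\sum_{m=2}^M\frac{y_mu^{m-1}}{m!}\Big\},$$
where $u$ ranges over $[1/(2\sqrt a),2\sqrt a]$. On a convex neighborhood of the segment $[1/a,a]\times\{0\}$, the minimum is interior and nondegenerate, so $H$ is smooth there. On the segment itself,
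\begin{equation}\label{H}
H=\sqrt{y_2},\qquad \partial_mH=y_2^{-(m-1)/2}/m! .
\end{equation}

\begin{lemma}\label{order}
Let $S$ be regular, $L\to\infty$ and $L\le d^{1-\eta}$. Put $p=k/n$ and $\lambda_0=\sqrt{2L/c_2}$, and define $t_p$ by $\bar F(t_p)=p$. Let $T$ be the $k$-th largest of $n$ independent copies of $S$, and let $\xi=\log\{\bar F(T)/p\}$. Then the law of $\xi$ depends only on $n$ and $k$, $\xi=O_P(k^{-1/2})$, and
$$t_p-c_1\sim\sqrt{2Lc_2},\qquad \lambda_0(T-t_p)=-\xi\,(1+o_P(1)),\qquad t_p=c_1+ds\,H(y)+o(1/s).$$
\end{lemma}

\begin{proof}
The variable $\bar F(T)$ is the $k$-th smallest of $n$ uniform variables. So $\sqrt k\,\xi$ tends in law to $\sqrt k\log(\Gamma/k)$ for fixed $k$, where $\Gamma\sim\mathrm{Gamma}(k)$, and to $N(0,1)$ if $k\to\infty$.

Take $c_1=0$. By Lemma~\ref{saddle}, $-\log\bar F(t)=I(t)+\log(\lambda\sqrt{2\pi c_2})+o(1)$. This gives the first relation, and also $I(t_p)=ds^2/2+o(1)$. For $t\sim t_p$, the derivatives of $-\log\bar F$ and of $I$ are both asymptotic to $\lambda_0$. This gives the second relation. It also shows that $t_p$ is within $o(1/s)$ of the positive solution of $I(t)=ds^2/2$.

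By convex duality, that solution is $\min_{0<\lambda\le\Lambda}\{ds^2/2+\psi(\lambda)\}/\lambda$. Substitute $\lambda=su$. The minimizer has $u\sim y_2^{-1/2}$. By (R1), $y_m\to0$ for $m\ge3$, and the terms with $m>M$ contribute $O(dB^{M+1}s^M)=o(1)$.
\end{proof}

The next lemma compares two laws with an error relative to their difference. It is what allows $k$ to be large.

\begin{lemma}\label{compare}
Let $S$ and $\tilde S$ be regular, with the same cumulants of orders less than $q$, where $q\ge3$. Suppose that $g=(\tilde c_q-c_q)/q!=O(d)$. Take $c_1=0$.
\begin{enumerate}
\item[(a)] Put $\ell=(|t|+\sqrt d)/d$. Uniformly for $|t|\le c_2\Lambda/2$,
$$\log\{\tilde f(t)/f(t)\}=g\,(t/c_2)^q+o(d\ell^q)+O(\sqrt d\,\ell^{q-1}).$$
\item[(b)] Under the conditions of Lemma~\ref{order}, $\lambda_0(\tilde t_p-t_p)=g\lambda_0^q+o(d\lambda_0^q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h=\tilde\psi-\psi$. For $|\zeta|\le2\Lambda$, (R1) gives $h(\zeta)=g\zeta^q+o(d|\zeta|^q)$ and $|h'(\zeta)|\le Cd|\zeta|^{q-1}$.

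Suppose first that $d\ell^q\ge1$. By \eqref{dens}, the logarithm equals $I(t)-\tilde I(t)+o(1)$. As $I$ and $\tilde I$ are Legendre transforms, $h(\tilde\lambda)\le I(t)-\tilde I(t)\le h(\lambda)$. Both $\lambda$ and $\tilde\lambda$ are asymptotic to $t/c_2$, which gives the claim.

If $d\ell^q<1$, invert both densities along the same line $\mathrm{Re}\,\zeta=\lambda(t)$. Define $\tilde\chi$ from $\tilde S$ as $\chi$ was defined from $S$, with the same $\lambda$ and $t$. Then $\tilde f(t)/f(t)=e^{h(\lambda)}\int\tilde\chi/\int\chi$. For $|u|\le\Lambda$, we have $\tilde\chi(u)=\chi(u)e^{h(\lambda+\mathrm iu)-h(\lambda)}$, and both functions have modulus at most $e^{-c_2u^2/4}$. Hence
$$|\tilde\chi(u)-\chi(u)|\le Cd|u|(|\lambda|+|u|)^{q-1}e^{-c_2u^2/4}.$$
The range $|u|>\Lambda$ contributes less than any power of $1/d$. Therefore $\int\tilde\chi/\int\chi=1+O(\sqrt d\,\ell^{q-1})$. This proves (a), since $\sqrt d\,\ell^{q-1}\le d^{1/q-1/2}\to0$.

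(b) Put $\vartheta=d\lambda_0^q$ and $\beta=g\lambda_0^q$. Since $\sqrt d\,\lambda_0\to\infty$, part (a) gives $\log(\tilde f/f)=\beta+o(\vartheta)$ for $t\sim t_p$. We claim that
\begin{equation}\label{ratio}
\log\{P(\tilde S>t_p)/p\}=\beta+o(\vartheta).
\end{equation}
If $\vartheta\ge1$, this follows from the last statement of Lemma~\ref{saddle}. If $\vartheta<1$, consider
$$\frac{(\tilde f-e^\beta f)(t_p+v/\lambda_0)}{\vartheta f(t_p)},\qquad v\ge0 .$$
It tends to $0$ for fixed $v$. We have $|\tilde f-e^\beta f|\le|\log(\tilde f/f)-\beta|\max(\tilde f,e^\beta f)$. So, by (a) and \eqref{dom}, it is bounded by $C(1+v)^qe^{-v/2}$ while the argument is at most $c_2\Lambda/2$. The mass beyond that point is negligible, since $\vartheta\ge d^{1-q/2}$. Integration gives \eqref{ratio}. Finally, $-\log P(\tilde S>t)$ has derivative asymptotic to $\lambda_0$ between $t_p$ and $\tilde t_p$.
\end{proof}

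\begin{lemma}\label{indep}
Assume (B1) and the conditions of Lemma~\ref{order} on $n,k$. Let $X\sim F_j$, and let $S=\ip wX$ and $S'=\ip{w'}X$ be regular. Suppose that $\|w\|_\infty+\|w'\|_\infty=o(B)$ and $w^\top\Sigma_jw'=o(d)$. Then $\sqrt k\,\xi$ and $\sqrt k\,\xi'$, computed from the same $n$ observations, are asymptotically independent.
\end{lemma}

\begin{proof}
Fix $u,u'\in\mathbb R$. The event $\sqrt k\,\xi\le u$ says that at least $k$ scores exceed the upper $pe^{u/\sqrt k}$-quantile, and similarly for $\xi'$ and $u'$. The variable $S+\sqrt{c_2/c_2'}\,S'$ satisfies (R1) with a larger constant, and has variance $(2+o(1))c_2$. The tail bound in Lemma~\ref{saddle} uses only (R1). It shows that an observation exceeds both quantiles with probability at most $e^{-(2-o(1))L}=o(p)$. For fixed $k$, the two counts therefore tend to independent Poisson variables. If $k\to\infty$, their standardized versions tend to a bivariate normal law with zero correlation.
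\end{proof}

\noindent{\bf Proof of Theorem \ref{main}:}
Put $W=Z-\bar X$, and let $T_j$ be the $k$-th largest score $\ip WX$ in the second group of class $j$. Then $D(Z)=2(T_1-T_2)$. We have
\begin{equation}\label{second}
E_iWW^\top=\Sigma_i+N,\qquad N=\tfrac14\Delta_1\Delta_1^\top+(\Sigma_1+\Sigma_2)/(4n).
\end{equation}

We use the following separation principle. Suppose that, for some numbers $a_1>a_2$, we have $D(Z)=a_i+o_P(a_1-a_2)$ when $Z\sim F_i$. Each observation in a third group has the same law of $D$ as a test case from its class. By Markov's inequality, the two medians are then $a_i+o_P(a_1-a_2)$. So the classifier is perfect.

(a) If $q=1$, Lemmas~\ref{reg} and \ref{order} give $T_j=\ip{E_iW}{\mu_j}+o_P(d)$. Hence $D(Z)=\pm\|\Delta_1\|^2+o_P(d)$, with the plus sign for the first class. If $q=2$, they give $T_j=\ip W{\mu_1}+\sqrt{2L\tr\Sigma_i\Sigma_j}+o_P(\sqrt{Ld})$. Now
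$$(\|\Sigma_1\|+\|\Sigma_2\|)^2-4\tr\Sigma_1\Sigma_2=2\|\Delta_2\|^2-(\|\Sigma_1\|-\|\Sigma_2\|)^2\ge\|\Delta_2\|^2 .$$
Since $\|\Sigma_j\|=O(\sqrt d)$, this yields
\begin{equation}\label{cov}
\|\Sigma_1\|+\|\Sigma_2\|-2\sqrt{\tr\Sigma_1\Sigma_2}\ge\|\Delta_2\|^2/(C\sqrt d).
\end{equation}
The separation principle applies in both cases.

(b) Let $\lambda=\sqrt{2L/\tr\Sigma^2}$, so that $\theta\asymp d\lambda^q$. Given $W$, the scores of the two classes have the same cumulants below order $q$. By Lemma~\ref{reg}, $c_2=(1+o_P(1))\tr\Sigma^2$ and $c^1_q-c^2_q=\ip{\Delta_q}{E_iW^{\otimes q}}+O_P(\sqrt d)$. Lemmas~\ref{order} and \ref{compare} give
\begin{equation}\label{expand}
\lambda(T_1-T_2)=a_i+\xi_2-\xi_1+o_P(\theta+k^{-1/2}),\qquad a_i=\frac{\lambda^q}{q!}\ip{\Delta_q}{E_iW^{\otimes q}},
\end{equation}
where $\xi_1$ and $\xi_2$ are independent. The moments below order $q$ agree, and $\bar X$ is independent of $Z$. So $E_1W^{\otimes q}-E_2W^{\otimes q}=\Delta_q$ and $a_1-a_2=\theta$.

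It suffices to consider subsequences on which $\sqrt k\,\theta\to\tau\in[0,\infty]$ and $k$ is constant or tends to infinity. Let $\Gamma_1,\Gamma_2$ be independent $\mathrm{Gamma}(k)$ variables. Then $\sqrt k(\xi_2-\xi_1)$ and $\sqrt k\log(\Gamma_2/\Gamma_1)$ have the same limit $V$ in law. It is symmetric and has a positive density.

If $\tau=\infty$, the separation principle applies. If $\tau<\infty$, then $\sqrt k(\lambda D(Z)/2-a_i)$ tends in law to $V$. Two observations $Z,Z'$ from a third group satisfy $(Z-\bar X)^\top\Sigma(Z'-\bar X)=o_P(d)$, because $\Sigma$ has bounded operator norm and $n\to\infty$. By Lemma~\ref{indep}, their standardized values of $D$ are asymptotically independent. Chebyshev's inequality shows that the empirical distribution function of these values converges in probability, at each point, to that of $V$. Hence $\lambda b/2=(a_1+a_2)/2+o_P(k^{-1/2})$, and the error tends to $P(V>\tau/2)$.

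In all cases, the error is $P\{\log(\Gamma_2/\Gamma_1)>\theta/2\}+o(1)$. The ratio $\Gamma_1/(\Gamma_1+\Gamma_2)$ is distributed as the median of $2k-1$ uniform variables, which gives the binomial formula. Finally, $k\theta^2\asymp kL^q/d^{q-2}$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}:}
Under (B1), the finite-dimensional laws are determined by their cumulants. Let $q$ be the least order at which a cumulant of the two sequences differs. By stationarity, this difference occurs in at least $d-O(1)$ entries of $\Delta_q$, so (B3) holds. For the stated $k$, we have $L\sim\log\log d$ and $k\ge d^{q-2}$. Theorem~\ref{main} applies. \hfill$\Box$

\medskip
We record a consequence of Lemma~\ref{order}. Let $k$ be fixed. Let $y^j$ be the vector $y$ for the scores of class $j$, and let $\bar y^{j,i}=E_iy^j$. By Lemma~\ref{reg}, $y^j-\bar y^{j,i}=O_P(d^{-1/2})$, and
\begin{equation}\label{rep}
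T_j=c_1^j+ds\,H(y^j)-s^{-1}\Big\{\sqrt{y^j_2}\,\xi_j+o_P(1)\Big\}.
\end{equation}
Put $e=y^1-y^2$. The function $H(y+e)-H(y)$ has derivative $O(1)$ in $e$ and $O(\|e\|)$ in $y$. Therefore
\begin{equation}\label{fluct}
H(y^1)-H(y^2)=H(\bar y^{1,i})-H(\bar y^{2,i})+O_P\big(\|e-E_ie\|+d^{-1/2}\|E_ie\|\big).
\end{equation}

\noindent{\bf Proof of Theorem \ref{iff}:}
Put $\delta_m=\|\Delta_m\|$ and $Q=\sum_{m\le M}s^m\delta_m^2$. Since $\delta_m\le2\sqrt d\,m!K^m$, the terms of the series with $m>M$ sum to $o(1)$. So the condition in the theorem is equivalent to $Q\to\infty$.

The union of the two graphs is a dependency graph for $W=Z-\bar X$. All cumulants vanish unless their indices form a connected set, and each index lies in a bounded number of connected $m$-tuples. For a tensor $A$ supported on such tuples, the Cauchy--Schwarz inequality gives
$$|\ip A{E_iW^{\otimes m}}|\le C\sqrt d\,\|A\|,\qquad \Var\ip A{W^{\otimes m}}\le C\|A\|^2 .$$
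Expanding moments in cumulants gives, in the same way,
\begin{equation}\label{moment}
\ip A{E_1W^{\otimes m}-E_2W^{\otimes m}}=\ip A{\Delta_m}+O\Big(\|A\|\sum_{l<m}\delta_l\Big).
\end{equation}
Take $A=\Delta_m$, and note that $\sum_{m\le M}s^m\delta_m\le C\sqrt{sQ}$. By \eqref{rep} and \eqref{fluct},
\begin{equation}\label{general}
s(T_1-T_2)=a_i+\sqrt{y_2^2}\,\xi_2-\sqrt{y_2^1}\,\xi_1+o_P(1)+O_P(\sqrt{sQ}),
\end{equation}
where superscripts on $y$ denote classes and $a_i=s\ip{\Delta_1}{E_iW}+ds^2\{H(\bar y^{1,i})-H(\bar y^{2,i})\}$.

We show that $a_1-a_2\asymp Q$. Let $Y(u,v)$, for $u,v\in[0,1]$, be the bilinear interpolation of the four vectors $\bar y^{j,i}$, with $u$ interpolating $j$ and $v$ interpolating $i$. The preceding bounds give
$$ds^2\,\partial_u\partial_vY_m=s^m\delta_m^2+O(\sqrt s\,Q),\qquad |\partial_uY_m|+|\partial_vY_m|\le Cs^{m/2-2}\sqrt{Q/d}.$$
Integrate $\partial_u\partial_vH(Y)$ over the square. The term containing $\partial_m\partial_lH$ contributes $O(s^{(m+l)/2-2}Q)$ to $a_1-a_2$. This is $o(Q)$ unless $m=l=2$. Thus
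$$a_1-a_2=s\delta_1^2+\iint\Big\{\sum_{m=2}^M\partial_mH(Y)\,s^m\delta_m^2+ds^2\,\partial_2^2H(Y)\,\partial_uY_2\,\partial_vY_2\Big\}\,du\,dv+o(Q).$$
In particular, $a_1-a_2=O(Q)$. For the lower bound we may pass to a subsequence, and there are three cases.

If $\delta_1^2\asymp d$, the first term has order $sd\asymp Q$, and the integral is $O(s^2d)$.

If $\delta_1^2=o(d)$ and $\delta_2^2\asymp d$, then \eqref{H} and \eqref{second} give $H(\bar y^{j,i})=\sqrt{\tr\Sigma_i\Sigma_j/d}+o(1)$. By \eqref{cov}, $a_1-a_2\ge s\delta_1^2+s^2d/C$, which is of order $Q$.

Finally, suppose that $\delta_1^2+\delta_2^2=o(d)$. The graph has bounded degree and $\Delta_1$ has bounded entries, so $|\Delta_1^\top\Delta_2\Delta_1|\le C\delta_1\delta_2$. By \eqref{second}, $dY_2\sim\|\Sigma_1\|^2$, and both $d|\partial_uY_2|$ and $d|\partial_vY_2|$ are at most $(1+o(1))\|\Sigma_1\|\delta_2$. By \eqref{H}, the last term in the braces has absolute value at most $(1+o(1))s^2\delta_2^2/(4\sqrt{Y_2})$. This is asymptotically half of the term with $m=2$. All $\partial_mH(Y)$ are bounded below by a positive constant, so $a_1-a_2\ge Q/C$.

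If $Q\to\infty$, \eqref{general} and the separation principle prove perfect classification. Suppose instead that $Q$ is bounded along a subsequence. Then $\delta_1^2+\delta_2^2=o(d)$ there. For independent test cases $Z\sim F_1$ and $Z'\sim F_2$, we therefore have $(Z-\bar X)^\top\Sigma_j(Z'-\bar X)=o_P(d)$. By Lemma~\ref{indep}, their noise terms in \eqref{general} are asymptotically independent. Every limit law of these terms has full support, while $a_1-a_2$ is bounded. So $P\{D(Z)<D(Z')\}$ is bounded away from zero. On this event, at least one of the two test cases is misclassified. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{mdist}:}
Use the scores of Lemma~\ref{reg}(b). The $k$-th smallest squared distance to class $j$ is $\|Z\|^2-2T_j$. As the means and traces agree, $c_1^1=c_1^2$.

(a) By translation, take $\mu=0$. Then $c_2^j=\tr\Sigma^2+\frac14\Var_{F_j}\|X\|^2+O_P(\sqrt d)$ for a test case from either class. Lemma~\ref{order} gives $T_1-T_2=\sqrt{2Lc_2^1}-\sqrt{2Lc_2^2}+o_P(\sqrt{Ld})$. So, with probability tending to $1$, the test case is assigned to the class with the larger value of $\Var\|X\|^2$.

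(b), (c) Take $k=1$ and put $A_j=\ip{\kappa_q^j}{\Delta_q}$. Then $A_1-A_2=\|\Delta_q\|^2$. By Lemma~\ref{reg}(b), $E_1c^j_m-E_2c^j_m$ is $0$ for $m<q$, is $A_j$ for $m=q$, and is $O(d)$ for $m>q$. The mean value theorem gives
\begin{equation}\label{gap}
ds\{H(\bar y^{j,1})-H(\bar y^{j,2})\}=s^{q-1}\{h_jA_j+o(d)\},
\end{equation}
where $h_j$ is an intermediate value of $\partial_qH$. By \eqref{H}, $1/C\le h_j\le C$. Write $\gamma=ds^{q-1}$.

In (b), we have $\gamma\gg\sqrt d$. By \eqref{rep}, each $d_j^2(Z)$ is within $O_P(\sqrt d)$ of $E_i(\|Z\|^2-2c_1^j)-2ds\,H(\bar y^{j,i})$. The first term does not depend on $i$. Since $\max_j|A_j|\ge\|\Delta_q\|^2/2$, \eqref{gap} shows that the centers for the two classes are at least $\gamma/C$ apart.

In (c), we may assume $q\ge3$, and we have $ds^q\to\infty$. Since $c_m^1=c_m^2$ when $2m<q$, we get $\|E_ie\|=O(s^{q/2-2})$ and $\|e-E_ie\|=O_P(s^{q/2-2}d^{-1/2})$. By \eqref{rep} and \eqref{fluct}, the fluctuation of $d_1^2-d_2^2$ within each class is
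$$O_P\big(s^{-1}(1+\sqrt{ds^q})\big)=o_P(\gamma).$$
The two centers differ in absolute value by $2s^{q-1}|h_1A_1-h_2A_2+o(d)|$. This is at least $\gamma/C$ under the sign condition. If $q\ge5$, then $c_2^1=c_2^2$, so $h_1-h_2\to0$ and the same conclusion holds.

Also, both squared features lie in $[d/C,Cd]$ with probability tending to $1$. On this interval, the derivative of the square root has order $d^{-1/2}$. So there are sets $R_1,R_2\subset\mathbb R^2$, at distance $r\ge\gamma/(C\sqrt d)$, such that the feature vector from class $i$ lies in $R_i$ with probability tending to $1$. Each $R_i$ can be divided into $o(n)$ cells of diameter less than $r$. Indeed, $O(1)$ cells suffice in (b), and $O(d^2)$ cells suffice in (c), where $\log n\gg d^{1/3}$. The same sets work if $n$ is changed by one, or if a second nearest distance is used. These changes affect \eqref{rep} only by $O_P(1/s)$.

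It remains to control the second nearest neighbor step. We adapt the cone argument of \citet{stone}. Add a test case from the first class to that class. By exchangeability, its error probability is the expected fraction of these $n+1$ points $x$ that are misclassified by the rule trained without $x$.

For a point $w$ of the pooled sample, let $\phi(w)$ be its leave-one-out feature vector. Let $\phi'(w)$ be the vector that uses its second nearest point of the first class instead. Deleting $x$ changes $\phi(w)$ to $\phi'(w)$ for exactly one $x\ne w$ of the first class, and leaves it unchanged for all others. Call $w$ good if both vectors lie in the set $R_i$ of its class. The expected number of bad points is $o(n)$.

Among the good points $x$ of the first class with $\phi(x)$ in a given cell, at most two can alter the features of all the others when deleted. Every remaining good $x$ has a training feature at distance less than $r$. So it can be misclassified only through a bad point $w$ of the second class.

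Such a $w$ accounts for at most one error through $\phi'(w)$. To count the errors through $\phi(w)$, cover the plane by seven cones with apex $\phi(w)$ and angle less than $\pi/3$. Almost surely, no feature of the first class equals $\phi(w)$. Suppose that three such misclassified points $x_1,x_2,x_3$ have their features in one cone, with $\phi(x_1)$ closest to the apex. Then $\phi(x_2)$ and $\phi(x_3)$ are both closer to $\phi(x_1)$ than to $\phi(w)$. So deleting either $x_2$ or $x_3$ must alter $\phi(x_1)$, which is impossible. Each bad $w$ thus accounts for at most $15$ errors, and the expected number of errors is $o(n)$. The second class is treated in the same way. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}:}
Take the common mean to be zero. The hypothesis implies $\log(nd)=O(d^{1-2/q})$. We use the lemmas with $\eta=1/q$.

The vector $(Z_1,Z_1^2,\ldots,Z_1^{q-1})$ has the same mean in both classes. Its covariance is nonsingular, because $Z_1$ has a density. A sum of $q-1$ independent copies has a density, because the Jacobian of the power sums is a multiple of a Vandermonde determinant. For i.i.d.\ vectors with finite nonsingular covariance and an absolutely continuous convolution power, the central limit theorem holds in total variation. This is the multivariate form of Prokhorov's theorem \citep[see][]{bally}. The two normal limits have positive densities. Hence we can couple $Z\sim F_1$ and $\tilde Z\sim F_2$ so that, with probability bounded away from zero,
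\begin{equation}\label{couple}
\sum_iZ_i^m=\sum_i\tilde Z_i^m\qquad(m=1,\ldots,q-1).
\end{equation}

Condition on such a pair. By Lemma~\ref{reg}, we may also assume that all four scores are regular and have $q$-th cumulants $O(d)$. We use the scores of Lemma~\ref{reg}(b) for Euclidean distances, and those of Lemma~\ref{reg}(a) for $\rho$. Since $\|Z\|=\|\tilde Z\|$, the two feature vectors are the same function of the $k$ largest scores in each class.

Fix a training class, and let $S,\tilde S$ be its scores for $Z,\tilde Z$. The $m$-th cumulant is an affine function of the first $m$ power sums. By \eqref{couple}, Lemma~\ref{compare} applies. Center both scores at their common mean, and put $t_1=2\sqrt{c_2\log(nd)}$. By Lemma~\ref{saddle}, each score falls outside $[-t_1,t_1]$ with probability $o(1/n)$. Inside this interval,
$$|\log(\tilde f/f)(t)|\le Cd^{1-q/2}(1+|t|/\sqrt d)^q\le C .$$

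If $16k<n$, put $p_0=8k/n$ and let $t_0$ be the upper $p_0$-quantile of $\tilde S$. Otherwise, put $p_0=1$ and $t_0=-\infty$. Let $J=(t_0,\infty)\cap[-t_1,t_1]$. We have $P(\tilde S\in J)\le p_0$. Also, by Lemma~\ref{saddle}, $\tilde S/\sqrt d$ has sub-Gaussian tails on the event $|\tilde S|\le t_1$. Therefore
$$\int_J\frac{(\tilde f-f)^2}f\le Cd^{2-q}E\big[(1+|\tilde S|/\sqrt d)^{2q};\,\tilde S\in J\big]\le Cd^{2-q}p_0\{\log(e/p_0)\}^q\le\frac Cn .$$

Let $\nu$ and $\tilde\nu$ be the laws of $\max(S,t_0)$ and $\max(\tilde S,t_0)$, restricted to $J\cup\{t_0\}$. Both have total mass $1-o(1/n)$. If $t_0$ is finite, both atoms at $t_0$ are bounded away from zero, because $p_0<1/2$ and $\tilde f/f$ is bounded on $[-t_1,t_1]$. By the last display, the two atoms differ by $O(n^{-1/2})$. Hence $\int(d\tilde\nu/d\nu)^2d\nu\le1+C/n$.

Consider any rule based on $\Phi$. Let $\mathcal E$ be the event that all $2n$ censored scores lie in the sets $J\cup\{t_0\}$ of their classes, that at least $k$ scores in each class exceed its $t_0$, and that the rule chooses the second class. This event is determined by the censored scores. The Cauchy--Schwarz inequality gives
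$$\tilde P(\mathcal E)^2\le(1+C/n)^{2n}P(\mathcal E)\le e^{2C}P(\mathcal E),$$
where $P$ and $\tilde P$ refer to the test cases $Z$ and $\tilde Z$.

Under $\tilde P$, Chebyshev's inequality shows that a given class has fewer than $k$ scores above $t_0$ with probability at most $8/49$. So, if the rule classifies $\tilde Z$ correctly with probability at least $1/2$, then $\tilde P(\mathcal E)\ge1/2-16/49-o(1)\ge1/7$. It then misclassifies $Z$ with probability at least $e^{-2C}/49$. In either case, the sum of the two conditional error probabilities is bounded away from zero. Averaging over the coupling completes the proof. \hfill$\Box$

\end{document}
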